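\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{applemma}{Lemma}[section]
\newcommand{\prf}{\noindent{\bf Proof}:\ \ }
\newcommand{\eprf}{$\;\rule{1.5mm}{3mm}$\medskip}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{Distribution-Free In-Sample Estimation of ROC Curves\\ for Predictive Indices of Low Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the receiver operating characteristic (ROC) curve of a fitted predictive index from the sample used to fit it. The data are independent draws, $n$ from each outcome class. The index has degree at most $d$: it is a known symmetric sum of terms, each involving at most $d$ observations per class. For a modified cross-validation estimator, the expected area between the estimated and the true curve is at most $C(d^8\log^4(ed)/n)^{1/3}$, where $C$ is an absolute constant. The bound holds for all distributions and dimensions, without moment, density or stability conditions. We deduce uniform consistency for the ridge-penalized logit with covariates in the unit ball of a Hilbert space, provided that the unnormalized penalty diverges and the scores receive exponentially small tie-breaking noise. Ordinary cross-validation is not uniformly consistent even for $d=1$. No estimator is uniformly consistent for least squares with as many regressors as observations.

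\medskip
\noindent\textit{Keywords:} ROC curve, cross-validation, U-statistics, polynomial threshold functions

\noindent\textit{JEL codes: C14, C25, C52, C55}
\end{abstract}

\section{Introduction}

A binary prediction model is commonly judged by its ROC curve, which shows the true positive rate available at each false positive rate. In most applications the index behind the curve has itself been estimated. A researcher who fits the index on all available data wants to know how that particular index will rank future cases, but has no observations left on which to try it.

Hsu and Lieli (2021) show how to account for the first stage in the regular parametric case. They require a fixed number of parameters, an asymptotically linear estimator, and a limiting index with a well-behaved density. This excludes nonparametric and high-dimensional first stages, purely discrete predictors, and models with no predictive power. They also suggest that practitioners resort to test samples because in-sample behavior is hard to characterize. That raises a general question: for which first stages does the training sample reveal the ROC curve, whatever the distribution of the data?

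Our main result gives an algebraic sufficient condition. A linear index whose coefficients are sample averages is a sum of terms involving one observation at a time. We allow arbitrary terms involving up to $d$ observations per class, and call $d$ the degree. For every such index we construct an estimator $\widehat R$ of its ROC curve $R$ such that, with $n$ independent observations from each class,
\[
E\int_0^1|\widehat R(t)-R(t)|\,dt\le C\Big(\frac{d^8\log^4(ed)}{n}\Big)^{1/3}.
\]
The constant is absolute, so the degree may grow like $n^{1/8-\eta}$ for any $\eta>0$. The terms must be known and symmetric within each class. They need not be bounded or have moments, and the index need not converge to anything. Examples include U-statistic estimators and finitely many steps of gradient descent for least squares, in any dimension. Ratios of such statistics, as in kernel and local polynomial regression, are covered as well.

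A second result concerns the logit model. Suppose that the covariates lie in the unit ball of a Hilbert space and that the negative log-likelihood is penalized by $\kappa\|\beta\|^2/2$. The usual stability argument evaluates the fitted scores down to a resolution of order $1/\kappa$. An ROC curve depends only on the ordering of the scores, however, and this may be decided on a much finer scale. We obtain uniform consistency at resolution $\exp(-s^{1/9})$ whenever $s=\min\{n,\lfloor\kappa/24\rfloor\}$ tends to infinity.

The estimator differs from cross-validation in one respect. When a fold is deleted, its weight is transferred to a small group of other folds. We prove that this operation rarely changes the sign of a low-degree statistic. The proof has two new ingredients. One bounds the \emph{relative} change in a polynomial when some of its Boolean inputs are resampled, with polynomial dependence on the degree. The other transfers this bound from resampling within pairs to resampling from a common pool.

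The results have limitations. We obtain risk bounds and no limit distribution, and we do not claim that the exponents $1/3$ and $8$ are optimal. In regular parametric problems the root-$n$ theory of Hsu and Lieli is sharper. Our constants are large, and we do not give an efficient algorithm for large $d$. The logit result excludes bounded penalties and needs a positive, though very small, amount of tie-breaking noise.

One might expect ordinary cross-validation to do the job, since deleting a few observations should matter little. Section \ref{sec:limits} shows that this is false even for the difference-of-means discriminant with one covariate. It also shows that some restriction on the first stage is unavoidable.

Our work is related to the literature on distribution-free error estimation, surveyed by Devroye, Gy\"orfi and Lugosi (1996). Resubstitution is consistent when the Vapnik--Chervonenkis dimension is $o(n)$. Leave-one-out bounds exist for local rules (Rogers and Wagner 1978) and certain potential function rules (Devroye and Wagner 1979); the latter have degree one and are the closest precedent. General results assume some form of stability, often together with a margin or density condition (Kearns and Ron 1999; Bousquet and Elisseeff 2002; Steinberger and Leeb 2023). Nachum, Urbanke and Weinberger (2025) give lower bounds for cross-validation. Feng, Hong and Nekipelov (2024) treat plug-in ROC curves under regularity conditions on level sets, and Park and Lee (2026) study the realized performance of a logistic model with many predictors. We borrow the idea of deleting observations from both classes at once from Airola et al.\ (2011) and Montoya Perez et al.\ (2019).

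The proofs draw on the theory of polynomial threshold functions. They start from Lemma \ref{lm:GL}, the asymptotic form of a conjecture of Gotsman and Linial (1994). We do not claim that lemma. We recall the bound and its operator proof from OpenAI (2026); as we have not verified this attribution, we give the proof in full. Relative sensitivity and restriction bounds similar to our Lemmas \ref{lm:rel} and \ref{lm:group} appear in Kane (2014) and Kabanets, Kane and Lu (2017), with factors that grow at least exponentially in the degree.

Section \ref{sec:setup} defines the target and the class of indices. Section \ref{sec:point} introduces compensated deletion and treats a fixed cutoff. Section \ref{sec:curve} contains the main result, Section \ref{sec:app} its applications, and Section \ref{sec:limits} the counterexamples. Section \ref{sec:concl} concludes. Proofs are in the appendices.

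\section{Fitted indices and their evaluation}\label{sec:setup}

\subsection{The ROC curve of a fitted index}

Let $P_y$ be the distribution of the covariates given the outcome $Y=y$. The covariates take values in an arbitrary measurable space. We condition on the observed outcomes throughout.

\begin{assumption}\label{as:iid}
The positive cases $X_1,\dots,X_n\sim P_1$ and the negative cases $X'_1,\dots,X'_n\sim P_0$ are mutually independent.
\end{assumption}

Equal class sizes entail no loss of generality. Any further independent observations can be conditioned on, and they may then enter the first stage in any way.

The sample determines a real-valued index $\widehat G$. Its true and false positive rates at cutoff $c$ are
\[
TP(c)=P_1\{x:\widehat G(x)>c\},\qquad FP(c)=P_0\{x:\widehat G(x)>c\}.
\]
To deal with ties we use placement values (Pepe 2003). With $\sgn(0)=0$ and $u\in[0,1]$, put
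\[
S(x,x')=\sgn\{\widehat G(x')-\widehat G(x)\},\qquad J(s,u)=1[s=1]+u\,1[s=0],
\]
and define
\begin{equation}\label{eq:R}
V(x,u)=\int J(S(x,x'),u)\,dP_0(x'),\qquad
R(t)=\int\!\!\int_0^1 1[V(x,u)\le t]\,du\,dP_1(x).
\end{equation}
Then $R$ is the ROC curve of $\widehat G$, interpolated linearly across ties. It is the curve that an infinite test sample would display. Unlike the pseudo-true curve studied by Hsu and Lieli (2021), it is random, and it is defined whether or not the first stage converges.

We measure error by the area between two curves, $\|f-g\|_1=\int_0^1|f-g|$. The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{The degree of a first stage}

Let $d\ge1$ be an integer. A statistic $D$ has \emph{degree at most $d$} if
\begin{equation}\label{eq:deg}
D=\sum_{|I|\le d}\ \sum_{|I'|\le d}h_{|I|,|I'|}(X_I,X'_{I'}).
\end{equation}
Here $I$ and $I'$ range over subsets of $\{1,\dots,n\}$. The kernels $h_{a,b}$ are real measurable functions, symmetric in each of their two groups of arguments. Degrees add under multiplication.

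\begin{assumption}\label{as:deg}
For each pair $(x,x')$ there are statistics $D_1,\dots,D_q$ of degree at most $d$ and a map $\Psi:\{-1,0,1\}^q\to\{-1,0,1\}$ such that
\[
S(x,x')=\Psi(\sgn D_1,\dots,\sgn D_q).
\]
The kernels and $\Psi$ are known. They may depend on $n$ and, measurably, on $(x,x')$.
\end{assumption}

\paragraph{Remarks}
\begin{enumerate}
\item If $\widehat G(x)$ has degree at most $d$ for every $x$, the assumption holds with $q=1$. Like the ROC curve, it is unaffected by strictly increasing transformations of the index.

\item A gradient step for least squares, with a preset step size, raises the degree by one. Thus $t$ steps from a fixed starting point give $d=t$ in any feature space. A linear index built on the average derivative estimator of Powell, Stock and Stoker (1989), with a preset bandwidth, has $d=2$.

\item Let $\widehat G=A/B$, set to zero where $B=0$, where $A(x)$ and $B(x)$ have degree at most $d_0$. Then $S(x,x')$ is determined by the signs of $A(x)$, $B(x)$, $A(x')$, $B(x')$ and $A(x')B(x)-A(x)B(x')$. Hence we may take $d=2d_0$ and $q=5$. This covers kernel regression and, by Cramer's rule, local polynomial regression.
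\end{enumerate}

\section{In-sample estimation: pointwise results}\label{sec:point}

\subsection{Compensated deletion}

Let $L$ be the smallest positive integer such that
\begin{equation}\label{eq:L}
L\ge(d+1)^2\log^2(2L).
\end{equation}
Then $4d\le L\le Cd^2\log^2(ed)$. Divide each class into $N$ folds of $m$ observations, where $N\ge2L$. Leftover observations stay in the statistic and are conditioned on. The \emph{neighbors} of fold $k$ are the folds $k+1,\dots,k+L-1$ of the same class, counted modulo $N$.

For $D$ as in (\ref{eq:deg}), the \emph{compensated deletion} of positive fold $k$ is the statistic $D^{(k)}$ obtained in two steps:
\begin{enumerate}
\item Drop each term for which $I$ meets fold $k$.
\item Multiply each remaining term by $L/(L-j)$, where $j$ is the number of neighbors of fold $k$ that $I$ meets.
\end{enumerate}
The result does not depend on fold $k$. Applying the same operation to negative fold $l$ in $D^{(k)}$ gives $D^{(k,l)}$.

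\begin{proposition}\label{pr:sign}
Suppose that Assumption \ref{as:iid} holds, $D$ has degree at most $d$, and $N\ge2L$. Then
\[
\P\{\sgn D^{(k)}\ne\sgn D\}\le\frac{Cd^4\log^2(ed)}{\sqrt N}.
\]
This holds conditionally on any value of the negative sample. The same bound applies to $\P\{\sgn D^{(k,l)}\ne\sgn D^{(k)}\}$, conditionally on any value of the positive sample.
\end{proposition}

\paragraph{Remarks}
\begin{enumerate}
\item For $d=1$, compensated deletion replaces the contribution of a fold by the average contribution of its neighbors. In general, the weights make $D$ the average of the $L$ statistics obtained by deleting each member of a fixed group in turn and compensating with the other members.

\item It matters that the group is small. Renormalizing the whole sample changes the weight of every observation, including a rare extreme one that may decide the sign. A small group seldom contains such an observation.
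\end{enumerate}

\subsection{Estimation at a fixed cutoff}

From now on we set
\begin{equation}\label{eq:tune}
\varepsilon_n=\Big(\frac{q^2d^8\log^4(ed)}{n}\Big)^{1/3},\qquad m=\lceil1/\varepsilon_n\rceil,\qquad N=\lfloor n/m\rfloor.
\end{equation}
If $N<2L$, the bounds below are trivial and the estimators may be set to $1/2$. Let $\mathcal I_k$ be the set of indices in fold $k$.

\begin{proposition}\label{pr:point}
Suppose that Assumption \ref{as:iid} holds and that $\widehat G(x)$ has degree at most $d$ for every $x$, with known, jointly measurable kernels. Take $q=1$ in (\ref{eq:tune}) and let
\[
\widehat{TP}(c)=\frac1{Nm}\sum_{k=1}^N\sum_{i\in\mathcal I_k}1[\widehat G^{(k)}(X_i)>c].
\]
Then $E|\widehat{TP}(c)-TP(c)|\le C\varepsilon_n$ for every fixed $c$. The analogous statement holds for $FP(c)$.
\end{proposition}

Here, as below, the deletion is carried out for a fixed evaluation point $x$, and the observed $X_i$ is substituted for $x$ afterwards.

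\section{In-sample estimation: the entire curve}\label{sec:curve}

Proposition \ref{pr:point} does not by itself deliver the ROC curve. The relevant cutoffs are quantiles of the fitted index, so they depend on the data. Moreover, a deletion may shift all scores by more than their spread. We therefore compare two observations only under a statistic from which both have been removed. Define
\[
S^{k,l}(x,x')=\Psi\big(\sgn D_1^{(k,l)},\dots,\sgn D_q^{(k,l)}\big).
\]
The estimated placement value of a positive case $i\in\mathcal I_k$ is
\[
\widehat V_i(u)=\frac1{Nm}\sum_{l=1}^N\sum_{j\in\mathcal I_l}J\big(S^{k,l}(X_i,X'_j),u\big),
\]
and the estimated curve is
\begin{equation}\label{eq:Rhat}
\widehat R(t)=\frac1{Nm}\sum_{k=1}^N\sum_{i\in\mathcal I_k}\int_0^11[\widehat V_i(u)\le t]\,du.
\end{equation}
The following is the main result of the paper.

\begin{proposition}\label{pr:main}
Suppose that Assumptions \ref{as:iid} and \ref{as:deg} hold. Then, for all $n$, $d$, $q$, $P_0$ and $P_1$,
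\[
E\|\widehat R-R\|_1\le C\Big(\frac{q^2d^8\log^4(ed)}{n}\Big)^{1/3}.
\]
\end{proposition}

\paragraph{Remarks}
\begin{enumerate}
\item The target is the curve of the original index, fitted on the full sample. No noise is added and no rounding is involved. The scores may have atoms or be separated on arbitrarily many scales.

\item The tuning in (\ref{eq:L}) and (\ref{eq:tune}) depends only on $n$, $d$ and $q$. Upper bounds for $d$ and $q$ suffice.

\item The comparisons $S^{k,l}$ need not be transitive. The function $\widehat R$ is nevertheless nondecreasing, with values in $[0,1]$.
\end{enumerate}

\section{Applications}\label{sec:app}

\subsection{The penalized logit in any dimension}

Let the covariates lie in the unit ball of a separable real Hilbert space. Write $(X_i,Y_i)$, $i\le2n$, for the pooled sample, and let
\begin{equation}\label{eq:logit}
\hat\beta=\arg\min_\beta\ \sum_{i=1}^{2n}\big\{\log(1+e^{\ip{X_i}{\beta}})-Y_i\ip{X_i}{\beta}\big\}+\frac\kappa2\|\beta\|^2.
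\end{equation}
An intercept, if included, is penalized too. The model may be misspecified. Attach to every case, whether observed or future, an independent mark $\xi$ that is uniform on $[0,1]$. Let $R_\delta$ be the ROC curve of the index $\ip{x}{\hat\beta}+\delta\xi$.

\begin{proposition}\label{pr:logit}
Suppose that Assumption \ref{as:iid} holds with covariates in the unit ball. Let $0<\delta\le1/2$, $s=\min\{n,\lfloor\kappa/24\rfloor\}\ge1$ and $d=\lceil\log_2(s/\delta)\rceil$. There is an estimator $\widehat R_\delta$ such that
\[
E\|\widehat R_\delta-R_\delta\|_1\le C\Big(\frac{d^8\log^4(ed)}{s}\Big)^{1/3}.
\]
In particular, it is consistent uniformly over distributions and dimensions if $s\to\infty$ and $\delta\ge\exp(-s^{1/9})$.
\end{proposition}

\paragraph{Remarks}
\begin{enumerate}
\item To construct $\widehat R_\delta$, give $s$ observations from each class a common weight $z$ in (\ref{eq:logit}). Expand the solution around $z=0$ to order $d$ and evaluate the expansion at $z=1$. Then apply (\ref{eq:Rhat}) to these $2s$ observations, holding the others fixed.

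\item The curve $R_\delta$ is close to the unperturbed curve $R$ unless distinct scores are very close. Specifically, $\|R_\delta-R\|_1$ is at most the $P_1\otimes P_0$-probability that $0<|\ip{x-x'}{\hat\beta}|\le\delta$. Exact ties contribute nothing.
\end{enumerate}

\subsection{Confidence bands}

Extend $\widehat R$ by zero to the left of $[0,1]$ and by one to the right. By monotonicity, a violation of
\[
\widehat R(t-b)-b\le R(t)\le\widehat R(t+b)+b
\]
at any $t\in[0,1]$ forces $\|\widehat R-R\|_1>b^2$. Under the assumptions of Proposition \ref{pr:main}, this band therefore covers the entire curve with probability at least $1-C\varepsilon_n/b^2$. If $\varepsilon_n\to0$, any $b_n\to0$ with $b_n^2/\varepsilon_n\to\infty$ gives a band of vanishing area whose coverage tends to one, uniformly over distributions.

\subsection{Comparing AUCs and assessing dominance}

The estimation errors of the area under the curve (AUC) and of all partial AUCs are simultaneously bounded by $\|\widehat R-R\|_1$.

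Now let two indices fitted on the same sample satisfy Assumption \ref{as:deg} with common $d$ and $q$. Both the AUC difference and the departure from dominance, $\int_0^1(R_2-R_1)_+$, are estimated with expected error at most $C\varepsilon_n$. Consider the rule that rejects $R_1\ge R_2$ when $\int_0^1(\widehat R_2-\widehat R_1)_+>a$. The probability that it rejects while dominance holds is at most $C\varepsilon_n/a$. So is the probability that it accepts while the departure exceeds $2a$. The models may be nested or uninformative.

\section{Counterexamples: the roles of compensation and degree}\label{sec:limits}

\begin{proposition}\label{pr:neg}
Suppose that Assumption \ref{as:iid} holds and $n\ge2$.

(i) There is an index of degree one, and a pair of distributions, for which the in-sample empirical AUC is $1$ and the true AUC is $1/2$ almost surely.

(ii) Let $x$ be scalar and $\widehat G(x)=x(\bar X-\bar X')$, where the bars denote class means. Consider cross-validation with any number $K\ge2$ of equal folds per class, in which each positive case is scored by refitting without its own positive fold. This includes leave-one-out and leave-pair-out. For some distributions, its AUC has expected absolute error at least $(1/2-1/n)/e$.

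(iii) Let $\widehat G$ be the least squares fit of $Y$ on $2n$ regressors, one of them constant. Every estimator $\widetilde R$ satisfies $\sup_{P_0,P_1}E\|\widetilde R-R\|_1\ge1/4$.
\end{proposition}

Parts (i) and (ii) show that neither standard method achieves the guarantee of Proposition \ref{pr:main}. Every index that is symmetric within classes has degree at most $n$. Part (iii) therefore shows that uniform consistency is impossible at $d=n$, even for a familiar first stage.

\section{Conclusions}\label{sec:concl}

The ROC curve of a known symmetric first stage of degree at most $n^{1/8-\eta}$ can be estimated consistently from its own independent training observations, uniformly over all distributions. Up to exponentially small tie-breaking noise, the same is true of the logit with bounded covariates and a diverging ridge penalty. Three questions remain open here: the critical degree between $n^{1/8}$ and $n$, the best rate for a general fixed degree, and the logit with a bounded penalty.

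\section*{References}
{\small
\begin{list}{}{\leftmargin 8mm \itemindent -8mm \itemsep 0pt}
\item Airola, A., T.\ Pahikkala, W.\ Waegeman, B.\ De Baets and T.\ Salakoski (2011): ``An Experimental Comparison of Cross-Validation Techniques for Estimating the Area under the ROC Curve''. \textit{Computational Statistics and Data Analysis}, 55: 1828--1844.
\item Bousquet, O.\ and A.\ Elisseeff (2002): ``Stability and Generalization''. \textit{Journal of Machine Learning Research}, 2: 499--526.
\item Devroye, L., L.\ Gy\"orfi and G.\ Lugosi (1996): \textit{A Probabilistic Theory of Pattern Recognition}. Springer.
\item Devroye, L.\ and T.J.\ Wagner (1979): ``Distribution-Free Performance Bounds for Potential Function Rules''. \textit{IEEE Transactions on Information Theory}, 25: 601--604.
\item Elder, S.\ (2016): ``Challenges in Bayesian Adaptive Data Analysis''. arXiv preprint.
\item Feng, K., H.\ Hong and D.\ Nekipelov (2024): ``Statistical Inference of Optimal Allocations I: Regularities and Their Implications''. arXiv:2403.18248.
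\item Gotsman, C.\ and N.\ Linial (1994): ``Spectral Properties of Threshold Functions''. \textit{Combinatorica}, 14: 35--50.
\item Hsu, Y.-C.\ and R.P.\ Lieli (2021): ``Inference for ROC Curves Based on Estimated Predictive Indices''. arXiv:2112.01772.
\item Kabanets, V., D.M.\ Kane and Z.\ Lu (2017): ``A Polynomial Restriction Lemma with Applications''. \textit{Proceedings of STOC}.
\item Kale, S., R.\ Kumar and S.\ Vassilvitskii (2011): ``Cross-Validation and Mean-Square Stability''. \textit{Innovations in Computer Science}.
\item Kane, D.M.\ (2014): ``The Correct Exponent for the Gotsman--Linial Conjecture''. \textit{Computational Complexity}, 23: 151--175.
\item Kearns, M.\ and D.\ Ron (1999): ``Algorithmic Stability and Sanity-Check Bounds for Leave-One-Out Cross-Validation''. \textit{Neural Computation}, 11: 1427--1453.
\item Montoya Perez, I., A.\ Airola, P.J.\ Bostr\"om, I.\ Jambor and T.\ Pahikkala (2019): ``Tournament Leave-Pair-Out Cross-Validation for Receiver Operating Characteristic Analysis''. \textit{Statistical Methods in Medical Research}, 28: 2975--2991.
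\item Nachum, I., R.\ Urbanke and T.\ Weinberger (2025): ``The Structure of Cross-Validation Error: Stability, Covariance, and Minimax Limits''. arXiv:2511.03554.
\item O'Donnell, R.\ (2014): \textit{Analysis of Boolean Functions}. Cambridge University Press.
\item OpenAI (2026): Preprint on the average sensitivity of polynomial threshold functions (cited from memory).
\item Park, S.\ and E.R.\ Lee (2026): ``Single-Fit Inference for the Realized Prediction Error of a Logistic Model with Many Predictors''. arXiv:2611.25395.
\item Pepe, M.S.\ (2003): \textit{The Statistical Evaluation of Medical Tests for Classification and Prediction}. Oxford University Press.
\item Powell, J.L., J.H.\ Stock and T.M.\ Stoker (1989): ``Semiparametric Estimation of Index Coefficients''. \textit{Econometrica}, 57: 1403--1430.
\item Rogers, W.H.\ and T.J.\ Wagner (1978): ``A Finite Sample Distribution-Free Performance Bound for Local Discrimination Rules''. \textit{The Annals of Statistics}, 6: 506--514.
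\item Shamir, A.\ (1979): ``How to Share a Secret''. \textit{Communications of the ACM}, 22: 612--613.
\item Steinberger, L.\ and H.\ Leeb (2023): ``Conditional Predictive Inference for Stable Algorithms''. \textit{The Annals of Statistics}, 51: 290--311.
\end{list}}

\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Auxiliary lemmas}

In Lemmas \ref{lm:GL}--\ref{lm:group}, $z$ is uniform on $\{-1,1\}^N$ and $z^i$ is $z$ with coordinate $i$ flipped. Random coordinates and sets of coordinates are uniform and independent of $z$. The operator $E_K$ averages over the coordinates in $K$; it does not increase the degree of a polynomial.

\begin{applemma}\label{lm:GL}
If $p$ is a real polynomial of degree at most $d$, then
\[
\theta:=\P\big\{1[p(z)>0]\ne1[p(z^i)>0]\big\}\le6d/\sqrt N.
\]
\end{applemma}

\prf We may assume $d\le\sqrt N$. After subtracting a small positive constant, we may also assume that $p$ has no zeros on the cube. Give functions on the cube the Euclidean inner product, and for a matrix put $\|A\|^2=2^{-N}\sum_{z,w}A_{zw}^2$.

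Let $\mathcal V_j=\{|p|^{1/2}g:\deg g\le j\}$ and $\mathcal V_{-1}=\{0\}$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j\cap\mathcal V_{j-1}^\perp$, which has dimension $\binom Nj$. Then $M=\sum_{j=0}^N(j-N/2)\Pi_j$ satisfies $\|M\|^2=N/4$.

\emph{Step 1.} Multiplication by $z_i$ is a symmetric orthogonal matrix $Z_i$ that maps $\mathcal V_j$ into $\mathcal V_{j+1}$. Hence $\Pi_jZ_i\Pi_l=0$ for $|j-l|>1$. With $\mathrm i=\sqrt{-1}$ and the unitary matrix $U=\sum_j\mathrm i^j\Pi_j$, it follows that
\[
2\mathrm i\,(MZ_i-Z_iM)=UZ_iU^*-U^*Z_iU.
\]
So $MZ_i-Z_iM$ has operator norm at most one. Its entries are $M_{zw}(w_i-z_i)$, and therefore
\begin{equation}\label{eq:row}
\sum_{w:\,w_i\ne z_i}M_{zw}^2\le1/4\qquad\text{for all }z,i.
\end{equation}
Split $\|M\|^2=a_0+a_1+a_2$ according to whether the Hamming distance between $z$ and $w$ is $0$, $1$ or larger. Summing (\ref{eq:row}) over $i$ and averaging over $z$ gives $a_1+2a_2\le N/4$. Thus $a_2\le a_0$ and $a_1\ge N/4-2a_0$.

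\emph{Step 2.} Let $H$ be the diagonal matrix with entries $H_z=\sgn p(z)\prod_iz_i$. A polynomial of degree less than $N$ is orthogonal to $\prod_iz_i$. Hence $\Pi_jH\Pi_l=0$ when $j+l+d<N$.

The numbers $\|\Pi_jH\Pi_l\|^2$ define a joint distribution for $(j,l)$ with Binomial$(N,1/2)$ marginals. Under it, $A=j-N/2$ and $B=N/2-l$ have the same law, $A+d\ge B$, and $\|MH+HM\|^2=E(A-B)^2$. The function $\phi(t)=t|t|$ satisfies $(a-b)^2\le2\{\phi(a)-\phi(b)\}$ for $a\ge b$. Consequently
\[
E(A-B)^2+d^2=E(A+d-B)^2\le2E\{\phi(A+d)-\phi(A)\}\le2d\sqrt N+2d^2.
\]
It follows that
\[
b:=2^{-N}\sum_{H_z=H_w}M_{zw}^2=\tfrac14\|MH+HM\|^2\le\tfrac34d\sqrt N.
\]

\emph{Step 3.} The sum defining $b$ includes the diagonal and every edge across which $p$ changes sign. By Step 1, the other edges contribute at least $N/4-2b$ to $\|M\|^2$. By (\ref{eq:row}), they contribute at most $(1-\theta)N/4$. Hence $\theta\le8b/N\le6d/\sqrt N$.\eprf

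\begin{applemma}\label{lm:ratio}
Let $a,b$ be polynomials of degree at most $d$, with $0\le a\le b$ and $b>0$ on the cube. Then:

(i) $E|(a/b)(z)-(a/b)(z^i)|\le6d/\sqrt N$;

(ii) $E|E_Ka/E_Kb-a/b|\le9kd/\sqrt N$ for a random set $K$ of size $k\le N/2$.
\end{applemma}

\prf For (i), write $a/b=\int_0^11[a-tb>0]\,dt$ and apply Lemma \ref{lm:GL}. For (ii), add the elements of $K$ one at a time. When $j$ is added to $K'$, the new ratio lies between the values of $E_{K'}a/E_{K'}b$ at $z$ and at $z^j$. Apply (i) on the coordinates outside $K'$, of which there are at least $N/2$.\eprf

Define the relative difference
\[
r(a,b)=\frac{(a-b)^2}{2(a^2+b^2)}\in[0,1].
\]
Here and in the next two lemmas, $0/0$ is read as $0$. This makes the ratios lower semicontinuous. We may therefore add an arbitrarily small constant to $p$ and assume that no $E_Kp$, including $p$ itself, has a zero on the cube.

\begin{applemma}\label{lm:rel}
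If $p$ has degree at most $d$, then $E\,r(p(z),p(z^i))\le Cd^2/\sqrt N$.
\end{applemma}

\prf Let $\rho(N)$ be the supremum of the left side over $p$. Conditioning on a random coordinate shows that $\rho$ is nonincreasing, so we may take $N$ to be a power of two. Put $k=2600d$. The claim is trivial for $N<2k$, so assume $N\ge2k$. We will show that flipping two coordinates has a substantially larger effect than flipping one.

For nonzero $u,v$, write $r_u=r(1,u)$ and $\psi_u=(1-u^2)/(1+u^2)$. Direct calculation gives
\[
r(u,v)=\frac{\tau}{1-\psi_u\psi_v},\qquad
\tau=\frac{(u-v)^2}{(1+u^2)(1+v^2)}=r_u+r_v-2r_ur_v-\tfrac12\psi_u\psi_v.
\]
Since $|\psi_u|\le2\sqrt{r_u}$, we have $\tau\le2(r_u+r_v)$ and
\[
|\psi_u\psi_v|\,\tau\le8\sqrt{r_ur_v}\,(r_u+r_v)\le\tfrac14(r_u+r_v)+128\,r_ur_v.
\]
Using $1/(1-t)\ge1+t$ for $t<1$, we obtain
\begin{equation}\label{eq:double}
r(u,v)\ge\tfrac34(r_u+r_v)-\tfrac12\psi_u\psi_v-130\,r_ur_v.
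\end{equation}
Apply this with $u=p(z^i)/p(z)$ and $v=p(z^j)/p(z)$ for random $i\ne j$. Denote the resulting functions of $z$ by $r_i,\psi_i,r_j,\psi_j$. We bound three expectations.

First, $E\,r(p(z^i),p(z^j))\le\rho(N/2)$. To see this, choose a uniform base point and a uniform pairing of the coordinates. As a function of which pairs are flipped, $p$ is a polynomial of degree at most $d$ in $N/2$ variables.

Second, $\psi_j(z^j)=-\psi_j(z)$, and $(1+\psi_i)/2$ is a ratio of polynomials of degree at most $2d$. Conditioning on $i$ and $z_i$ and using Lemma \ref{lm:ratio}(i),
\[
E\psi_i\psi_j\le\tfrac12E|\psi_i(z)-\psi_i(z^j)|\le Cd/\sqrt N.
\]

Third, take a random set $K$ of size $k$ and, for $i\in K$, put
\[
r_i^*=\frac{E_K\{p(z)-p(z^i)\}^2}{4E_Kp^2}.
\]
If $c_T$ are the Fourier coefficients of $p$ as a function of the coordinates in $K$, then $r_i^*=\sum_{T\ni i}c_T^2/\sum_Tc_T^2$. Hence $\sum_{i\in K}r_i^*\le d$. Also, $r_i^*$ results from applying $E_{K\setminus\{i\}}$ to the numerator and denominator of $r(p(z),p(z^i))$. Lemma \ref{lm:ratio}(ii) thus gives $E|r_i-r_i^*|\le Ckd/\sqrt N$ for a random $i\in K$. With $\bar r=k^{-1}\sum_{i\in K}r_i\in[0,1]$, we conclude that
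\[
Er_ir_j\le E\bar r^2\le\frac dkEr_i+\frac{Cd^2}{\sqrt N}.
\]

As $3/2-130d/k=1.45$, substitution into (\ref{eq:double}) yields
\[
1.45\,\rho(N)\le\rho(N/2)+Cd^2/\sqrt N.
\]
Because $1.45>\sqrt2$, iteration gives $\sqrt N\rho(N)\le Cd^2$.\eprf

\begin{applemma}\label{lm:group}
Let $p$ have degree at most $d$, and put $v_K=\{E_Kp^2-(E_Kp)^2\}/E_Kp^2$. For a random set $K$ of size $k\le N/2$, we have $Ev_K\le Ckd^2/\sqrt N$.
\end{applemma}

\prf Consider adding a coordinate $j$ to a set $K'$. Let $a,a'$ be the values of $E_{K'}p$ at $z$ and $z^j$, and let $b,b'$ be those of $E_{K'}p^2$. Then
\[
1-v_{K'\cup\{j\}}=\{1-r(a,a')\}\,\frac{a^2+a'^2}{b+b'}.
\]
The last fraction is at least $\min\{a^2/b,a'^2/b'\}$, so
\[
v_{K'\cup\{j\}}(z)\le v_{K'}(z)+r(a,a')+|v_{K'}(z^j)-v_{K'}(z)|.
\]
For a random $j\notin K'$, the last two terms have expectation at most $Cd^2/\sqrt N$ by Lemmas \ref{lm:rel} and \ref{lm:ratio}(i). Start from $v_\emptyset=0$ and sum over $k$ steps.\eprf

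For the next two lemmas, $L$ is as in (\ref{eq:L}). A function of a subset $A\subset\{1,\dots,2L\}$ has degree at most $d$ if it is a linear combination of the indicators $1[I\subset A]$ with $|I|\le d$. Unless stated otherwise, $A$ is uniform among sets of size $L$.

For a partition $\pi$ of $\{1,\dots,2L\}$ into pairs, $E_\pi$ and $\Var_\pi$ refer to the uniform law on the $2^L$ sets containing one member of each pair. We call these sets the transversals of $\pi$.

\begin{applemma}\label{lm:pool}
If $f$ has degree at most $d$ and $\pi$ is uniformly distributed, then
\[
\frac{\Var f}{Ef^2}\le C\,E\Big[\frac{\Var_\pi f}{E_\pi f^2}\Big],
\]
where $0/0=0$.
\end{applemma}

\prf We may assume $\Var f=1$. Let $A,A'$ be independent transversals of the same random $\pi$. Of the $L!$ pairings compatible with $A$, exactly $k!(L-k)!$ are compatible with $A'$, where $k=|A\cap A'|$. The density of $(A,A')$ relative to two independent uniform sets is therefore
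\[
\omega(A,A')=2^{-L}\binom{2L}L\Big/\binom Lk\ \ge\ \frac12.
\]
The inequality uses $\binom{2L}L\ge4^L/(2\sqrt L)$ and $\binom Lk\le2^L/\sqrt L$. Since a variance is half the mean squared difference of two independent copies, $E\Var_\pi f\ge1/2$.

We next bound the second moment. Let $\mu$ be the law with density $(f-Ef)^2$ relative to the uniform law. Then
\begin{equation}\label{eq:second}
E(\Var_\pi f)^2\le E\{E_\pi(f-Ef)^2\}^2=\int\omega\,d(\mu\otimes\mu).
\end{equation}
The functions of degree at most $d$ form a permutation-invariant space of dimension at most $\binom{2L}d$. The sum of squares of an orthonormal basis of this space is permutation invariant, hence equal to the dimension everywhere. By Cauchy--Schwarz, $(f-Ef)^2\le(2L)^d$.

Encode sets as vectors in $\{-1,1\}^{2L}$, and let $\varphi$ be the density of $\mu$ relative to the uniform law on this whole cube. Then
\[
\max\varphi\le2\sqrt L\,(2L)^d\le e^\Delta,\qquad\Delta=(d+1)\log(2L).
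\]
Let $y,y'$ encode $A,A'$. They agree in $2k$ coordinates, so the beta integral gives
\[
\omega=\frac{L+1}2\,4^{-L}\binom{2L}L\int_{-1}^1\prod_{a=1}^{2L}(1+ty_ay'_a)^{1/2}\,dt.
\]
The factor before the integral is at most $\sqrt L$. For $\sigma=\pm1$ we have $(1+t\sigma)^{1/2}=c_t(1+\tilde t\sigma)$, where $c_t^2=(1+\sqrt{1-t^2})/2\le e^{-t^2/4}$ and $|\tilde t|\le|t|$.

The Bonami--Beckner inequality states that $\sum_Tu^{|T|}\hat\varphi(T)^2\le\|\varphi\|_{1+u}^2$ for $u\in[0,1]$, with Fourier coefficients and norm taken under the uniform law on the cube (O'Donnell 2014, Chapter 9). As $\varphi$ has mean one,
\[
\int\prod_a(1+\tilde ty_ay'_a)\,d(\mu\otimes\mu)=\sum_T\tilde t^{\,|T|}\hat\varphi(T)^2\le e^{2|t|\Delta}.
\]
Since $L\ge\Delta^2$, the right side of (\ref{eq:second}) is at most
\[
\sqrt L\int_{-\infty}^\infty e^{-Lt^2/4+2|t|\Delta}\,dt\le8e^{4\Delta^2/L}\le8e^4.
\]

By the Paley--Zygmund inequality, $\Var_\pi f\ge1/4$ with probability at least an absolute constant $c_0>0$. By Markov's inequality, $E_\pi f^2\le(2/c_0)Ef^2$ with probability at least $1-c_0/2$. Both events hold with probability at least $c_0/2$, which proves the claim.\eprf

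\begin{applemma}\label{lm:up}
Let $g$ have degree at most $d$ on sets of size $L-1$, and let $f(A)=L^{-1}\sum_{a\in A}g(A\setminus\{a\})$. If $B$ is a uniform subset of $A$ of size $L-1$, then
\[
\P\{\sgn g(B)\ne\sgn f(A)\}\le4\Var f/Ef^2,
\]
where $0/0=0$.
\end{applemma}

\prf Write $f=Ug$. The adjoint $U^*$ averages over the $L+1$ supersets of $B$. For $|I|=j$,
\[
U^*U\,1[I\subset B]=\Big(1-\frac jL\Big)\Big\{\Big(1-\frac j{L+1}\Big)1[I\subset B]+\frac1{L+1}\sum_{a\in I}1[I\setminus\{a\}\subset B]\Big\}.
\]
On functions of degree at most $d$, the eigenvalues of $U^*U$ are thus at least $(1-d/L)^2\ge1/2$. Applying this to $g-Eg$ and noting that $Eg=Ef$, we get $\Var g\le2\Var f$.

If $f\equiv0$, then $g\equiv0$. If $f\not\equiv0$ and $Ef=0$, the bound is trivial. Otherwise put $v=\Var f/(Ef)^2$. By Chebyshev's inequality, the probability that $f$ or $g$ fails to have the sign of $Ef$ is at most $\min\{1,3v\}\le4v/(1+v)$.\eprf

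The last lemma is a function-valued version of a standard covariance argument (Devroye and Wagner 1979; Kale, Kumar and Vassilvitskii 2011).

\begin{applemma}\label{lm:cv}
Let $W$ consist of $N$ folds of $m$ observations $X_i$, all drawn independently from $P$, and let $X\sim P$ be independent of $W$. Let $F(W,x)$ and $F_k(W,x)$ take values in the measurable functions from $[0,1]$ to $[0,1]$. Suppose that, for each $k$, $F_k$ does not depend on fold $k$ and $E\|F_k(W,X)-F(W,X)\|_1\le\alpha$. Then
\[
E\Big\|\frac1{Nm}\sum_k\sum_{i\in\mathcal I_k}F_k(W,X_i)-\int F(W,x)\,dP(x)\Big\|_1\le\alpha+\Big(\frac1{Nm}+\frac{4\alpha}m\Big)^{1/2}.
\]
\end{applemma}

\prf Put $e_k=m^{-1}\sum_{i\in\mathcal I_k}F_k(W,X_i)-\int F_k\,dP$. The left side is at most $\alpha+E\|N^{-1}\sum_ke_k\|_2$. Each $e_k$ has mean zero given the other folds, and $E\|e_k\|_2^2\le1/m$.

Fix $k\ne l$. Let $W'$ be $W$ with fold $l$ redrawn, and let $e'_k$ be computed from $W'$. Similarly, let $e'_l$ be computed with fold $k$ redrawn. Integrating out fold $k$ or fold $l$ shows that
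\[
E\ip{e_k}{e_l}=E\ip{e_k-e'_k}{e_l-e'_l}.
\]
Since $F_l(W,\cdot)=F_l(W',\cdot)$, four applications of the hypothesis give $E\|F_k(W,X)-F_k(W',X)\|_1\le4\alpha$. For functions bounded by one, $\|\cdot\|_2^2\le\|\cdot\|_1$. Hence $E\|e_k-e'_k\|_2^2\le4\alpha/m$, and likewise for $l$. Cauchy--Schwarz gives $E\ip{e_k}{e_l}\le4\alpha/m$, and the claim follows.\eprf

\section{Proofs of the propositions}

\paragraph{Proof of Proposition \ref{pr:sign}} Fix the negative sample and the leftover observations. Then $D$ is a symmetric function of the i.i.d.\ folds $W_1,\dots,W_N$, and it is a sum of terms involving at most $d$ folds each. By symmetry we may take $k=1$. Let $W'_1,\dots,W'_N$ be independent copies of the folds.

Consider the pool $W_1,\dots,W_L,W'_1,\dots,W'_L$, and hold $W_{L+1},\dots,W_N$ fixed. Let $f(A)$ be the value of $D$ when the $L$ pool members in $A$ occupy positions $1,\dots,L$. Let $g(B)$ be the value of $D^{(1)}$ when the $L-1$ members in $B$ occupy positions $2,\dots,L$. Both functions are well defined by symmetry, and both have degree at most $d$.

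A term of $D$ that meets $j$ folds of $A$ survives $L-j$ of the $L$ possible deletions, each time with weight $L/(L-j)$. Thus $f(A)=L^{-1}\sum_{a\in A}g(A\setminus\{a\})$. The pool is exchangeable, so Lemmas \ref{lm:up} and \ref{lm:pool} give
\[
\P\{\sgn D^{(1)}\ne\sgn D\}\le C\,E\Big[\frac{\Var_{\pi_0}f}{E_{\pi_0}f^2}\Big],
\]
where $\pi_0$ pairs each $W_a$ with $W'_a$.

Now let $p(z)$ be the value of $D$ when position $a$ holds $W_a$ if $z_a=1$ and $W'_a$ otherwise, for all $a\le N$. For each realization of the folds, $p$ is a polynomial of degree at most $d$. The ratio in the last display is $v_K(z)$ with $K=\{1,\dots,L\}$ and $z=(1,\dots,1)$. Over the draw of the folds, $v_K(z)$ has the same law for every $z$ and every $K$ of size $L$. Lemma \ref{lm:group} therefore bounds its expectation by $CLd^2/\sqrt N$, which proves the first claim.

For a fixed positive sample, $D^{(k)}$ is again symmetric and of degree at most $d$ in the negative sample. The same argument gives the second claim.\eprf

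\paragraph{Proof of Propositions \ref{pr:point} and \ref{pr:main}} Put $Q=qd^4\log^2(ed)$, so that $\varepsilon_n=Q(nQ)^{-1/3}$. We may assume $\varepsilon_n\le1$. Then $m\le\min\{n,2/\varepsilon_n\}$, $Nm\ge n/2$ and $N\ge(nQ)^{2/3}/4$. If $N<2L$, the bound $L\le CQ$ implies that $\varepsilon_n$ exceeds a positive absolute constant, and there is nothing to prove.

Otherwise, let $\alpha$ be $q$ times the bound in Proposition \ref{pr:sign}. Then $\alpha\le C\varepsilon_n$, and
\[
\gamma:=\alpha+\Big(\frac1{Nm}+\frac{4\alpha}m\Big)^{1/2}\le C\varepsilon_n.
\]

For Proposition \ref{pr:point}, note that $(\widehat G(x)-c)^{(k)}=\widehat G^{(k)}(x)-c$. Condition on the negative sample. Apply Proposition \ref{pr:sign} for each $x$, and then Lemma \ref{lm:cv} to the constant functions $F=1[\widehat G(x)>c]$ and $F_k=1[\widehat G^{(k)}(x)>c]$.

For Proposition \ref{pr:main}, let $S^k=\Psi(\sgn D_1^{(k)},\dots,\sgn D_q^{(k)})$. By Proposition \ref{pr:sign} and a union bound, for every fixed $(x,x')$,
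\[
\P\{S^k\ne S\mid\text{negative sample}\}\le\alpha,\qquad
\P\{S^{k,l}\ne S^k\mid\text{positive sample}\}\le\alpha.
\]
Define $V^k(x,u)=\int J(S^k(x,x'),u)\,dP_0(x')$. Let $\bar R$ be given by (\ref{eq:Rhat}) with $V^k(X_i,u)$ in place of $\widehat V_i(u)$.

First condition on the positive sample, and fix $i\in\mathcal I_k$ and $u$. Apply Lemma \ref{lm:cv} to the negative folds, with the constant functions $F=J(S^k(X_i,x'),u)$ and $F_l=J(S^{k,l}(X_i,x'),u)$. This gives $E|\widehat V_i(u)-V^k(X_i,u)|\le\gamma$. For $a,b\in[0,1]$,
\begin{equation}\label{eq:ind}
\int_0^1\big|1[a\le t]-1[b\le t]\big|\,dt=|a-b|.
\end{equation}
Hence $E\|\widehat R-\bar R\|_1\le\gamma$.

Next condition on the negative sample, and consider the functions of $t$ given by
\[
F(W,x)(t)=\int_0^11[V(x,u)\le t]\,du,\qquad F_k(W,x)(t)=\int_0^11[V^k(x,u)\le t]\,du.
\]
By (\ref{eq:ind}), $\|F_k-F\|_1\le P_0\{x':S^k(x,x')\ne S(x,x')\}$, which has expectation at most $\alpha$. Since $\int F\,dP_1=R$, Lemma \ref{lm:cv} applied to the positive folds gives $E\|\bar R-R\|_1\le\gamma$. The triangle inequality completes the proof.\eprf

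\paragraph{Proof of Proposition \ref{pr:logit}} Let $\mathcal A$ index the first $s$ observations of each class, and condition on all the others. Let $\beta_0$ solve (\ref{eq:logit}) without the observations in $\mathcal A$. Write $\Lambda$ for the logistic c.d.f., and put
\[
\eta_i=\ip{X_i}{\beta_0},\qquad H=\kappa I+\sum_{i\notin\mathcal A}\Lambda'(\eta_i)\,X_i\otimes X_i.
\]
When the observations in $\mathcal A$ have weight $z$, the first order condition for $\beta_0+u$ reads $u=\Phi(u)+z\Gamma(u)$, where
\begin{align*}
\Phi(u)&=-H^{-1}\sum_{i\notin\mathcal A}\big\{\Lambda(\eta_i+\ip{X_i}u)-\Lambda(\eta_i)-\Lambda'(\eta_i)\ip{X_i}u\big\}X_i,\\
\Gamma(u)&=-H^{-1}\sum_{i\in\mathcal A}\big\{\Lambda(\eta_i+\ip{X_i}u)-Y_i\big\}X_i.
\end{align*}

\emph{Analyticity.} Complexify the space, extending $\ip x\cdot$ linearly, and use the norm $\|u\|_H=\|H^{1/2}u\|$. On the ball $\mathcal B=\{\|u\|_H\le\sqrt\kappa/4\}$ we have $|\ip xu|\le1/4$ whenever $\|x\|\le1$.

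On the strip $|\operatorname{Im}\zeta|\le\pi/2$, the functions $\Lambda$, $1-\Lambda$, $\Lambda'$ and $\Lambda''/\Lambda'=1-2\Lambda$ all have modulus at most one. For real $\eta$ and complex $|v|\le1/4$, it follows that
\[
|\Lambda'(\eta+v)-\Lambda'(\eta)|\le(e^{1/4}-1)\Lambda'(\eta)\le0.3\,\Lambda'(\eta).
\]
By Cauchy--Schwarz, $\|H^{-1}\sum_{i\notin\mathcal A}c_iX_i\|_H^2\le\sum_{i\notin\mathcal A}|c_i|^2/\Lambda'(\eta_i)$. Thus $\Phi$ has Lipschitz constant at most $0.3$ on $\mathcal B$, and $\Phi(0)=0$.

We also have $\|H^{-1}X_i\|_H\le\kappa^{-1/2}$ and $s\le\kappa/24$. For $|z|\le2$, the map $z\Gamma$ therefore has norm at most $\sqrt\kappa/6$ and Lipschitz constant at most $1/6$ on $\mathcal B$. As $0.3/4+1/6<1/4$, the map $\Phi+z\Gamma$ is a contraction of $\mathcal B$ into itself.

Its fixed point is a uniform limit of analytic iterates. Hence it has an expansion $u(z)=\sum_{k\ge1}u_kz^k$ for $|z|<2$, with real coefficients, and $\hat\beta=\beta_0+u(1)$. Cauchy's estimate gives $|\ip x{u_k}|\le2^{-k}/4$. Thus $\hat\beta_d=\beta_0+u_1+\dots+u_d$ satisfies
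\begin{equation}\label{eq:taylor}
\sup_{\|x\|\le1}|\ip x{\hat\beta-\hat\beta_d}|\le2^{-d}/4.
\end{equation}

\emph{Degree.} Match powers of $z$ in the fixed point equation. The map $\Phi$ does not involve the observations in $\mathcal A$, and it has no constant or linear term. Its contribution to $u_k$ is multilinear in earlier coefficients whose indices sum to $k$. Each term contributed by $z\Gamma$ involves one observation in $\mathcal A$ and earlier coefficients whose indices sum to $k-1$.

By induction, $u_k$ is a symmetric sum of terms involving at most $k$ observations in $\mathcal A$. The index $\ip x{\hat\beta_d}+\delta\xi$ therefore satisfies Assumption \ref{as:deg} on $\mathcal A$, with $q=1$. By Proposition \ref{pr:main}, its ROC curve is estimated with expected error at most $C(d^8\log^4(ed)/s)^{1/3}$.

\emph{Comparison.} The difference of two independent marks has density at most one. By (\ref{eq:taylor}), the indices $\ip x{\hat\beta_d}+\delta\xi$ and $\ip x{\hat\beta}+\delta\xi$ order a new pair differently with probability at most $2^{-d}/\delta\le1/s$. By (\ref{eq:R}) and (\ref{eq:ind}), the area between their ROC curves is at most $1/s$. This proves the bound.

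If $\delta\ge\exp(-s^{1/9})$, then $d\le Cs^{1/9}$, and the bound is at most $Cs^{-1/27}\log^{4/3}(es)$, which tends to zero.\eprf

\paragraph{Proof of Proposition \ref{pr:neg}} (i) Take $\widehat G(x)=\sum_{i\le n}1[X_i=x]$, with $P_0$ and $P_1$ both uniform on $[0,1]$.

(ii) Let $P_0$ be a point mass at zero. Let $P_1$ put mass $1-1/n$ at $1$ and mass $1/n$ at $-(n-3/2)$. With probability $(1-1/n)^{n-1}\ge1/e$, the second value occurs exactly once. On this event $\sum_iX_i=1/2$, so the true AUC is $1-1/n$.

Deleting a positive fold that does not contain the exceptional observation makes the slope negative. Every member of that fold is then ranked below every negative case. The cross-validated AUC is thus at most $1/K\le1/2$.

(iii) The construction is a real-valued form of secret sharing (Shamir 1979); Elder (2016) uses linear codes for a related purpose. Let $X=(W,Z)$, where $W$ consists of a constant and $2n-2$ standard normal variables that are independent of each other and of $Y$. Let
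\[
Z=a\zeta+\ip Wb,\qquad a\ne0.
\]

In the first model, $\zeta=Y$. The design matrix is almost surely invertible, least squares recovers $\widehat G(X)=Y$, and $R\equiv1$. In the second model, $\zeta$ is an independent standard normal variable, so $P_0=P_1$ and $R(t)=t$. The area between these two curves is $1/2$.

In both models, draw $b\sim N(0,\tau^2I)$. Independently, give $a$ a fair random sign and let $\log|a|$ be uniform on $[-T,0]$. Condition on the $2n\times(2n-1)$ matrix $\mathbf W$ of observed $W$'s, and let $\nu$ be a unit vector orthogonal to its columns. The remaining data consist of the projection of $(Z_i)$ on the column space of $\mathbf W$ and the scalar $a\sum_i\nu_i\zeta_i$. In both models $\sum_i\nu_i\zeta_i\ne0$ almost surely.

Given $(\mathbf W,a,(\zeta_i))$, the total variation distance between the law of the projection and that of $\mathbf Wb$ tends to zero as $\tau\to\infty$, uniformly in $|a|\le1$. Given $(\mathbf W,(\zeta_i))$, the distance between the law of the scalar and that of $a$ is at most $\big|\log|\sum_i\nu_i\zeta_i|\big|/T$. By dominated convergence, the total variation distance $\epsilon$ between the two mixture laws of the data tends to zero as $\tau,T\to\infty$.

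The two mixture risks of any estimator sum to at least $(1-\epsilon)/2$. Letting $\epsilon\to0$ proves the claim.\eprf

\end{document}
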